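# Identifying branching models of disease transmission from weekly counts with unknown underreporting and unknown reporting delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Surveillance counts are incomplete, delayed and aggregated over weeks. We show that these three distortions can be separated from the transmission process without external data. The model is a stationary subcritical branching process with Poisson imports, independent serial intervals and independent reporting of cases. It contains the Poisson endemic-epidemic model. We prove that the law of the weekly counts determines the import rate, the offspring distribution, the serial interval distribution, the reporting probability and, up to an unavoidable time shift, the delay distribution. None of the distributions needs a parametric form. We assume finite means, a serial interval that does not resonate with the weekly grid, and a light-tail condition met by Poisson and negative binomial offspring.

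We then consider negative binomial offspring, scalar parameters in compact ranges, bounded delays, and serial intervals with bounded support and bounded density. In this setting the reporting probability, the reproductive number and the mean serial interval can be estimated at a polynomial rate from a single series of $T$ weeks. The minimax Wasserstein error for the serial interval distribution is $1/\log T$, up to factors of $\log\log T$.

## 1 Introduction

A case of an infectious disease may never be notified. If it is, the notification arrives after a random delay, and usually only weekly totals are published. Analyses of transmission therefore rely on outside information. Reporting probabilities come from surveys, serial intervals from contact tracing, and delay distributions from records that hold both onset and report dates (Höhle and an der Heiden, 2014). Errors in these inputs carry over to estimated reproductive numbers (Azmon et al., 2014; Gostic et al., 2020).

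Bracher and Held (2021) treated underreporting and temporal aggregation in the endemic-epidemic (EE) class of Held et al. (2005). They found that models with different reporting probabilities can share all first and second moments, and so fixed this probability externally. Their discussion leaves two difficulties open: transmission faster than the time step of the model, and reporting delays, which they suspect of distorting the reproductive number further. Behind both lies the question of how much of the outside information is needed in principle.

Existing answers concern one distortion at a time, or parametric models.

- **Underreporting.** With a serial interval of exactly one time step, second moments determine the reproductive number (Wilting and Priesemann, 2018). In the Poisson case they also determine the reporting probability (Slater and Bebeziqi, 2025). Such conclusions can depend on the assumed lag structure (Bracher, 2019).
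- **Aggregation.** For Hawkes processes observed through counts, Kirchner (2017) gives a nonparametric method based on shrinking bins. Cheysson and Lang (2022) and Chen et al. (2024) fit parametric kernels with fixed bins.
- **Delays and other noise.** Trouleau et al. (2021) show that random displacement of events preserves integrated cumulants, which carry no information on timing. Bonnet et al. (2024) study spectral identifiability under added Poisson noise.

We are not aware of an earlier result that recovers both the serial interval and the delay distribution nonparametrically, even from exact report times under full reporting.

Our main contribution is such a result, with all three distortions acting together and the offspring distribution unknown as well (Theorem 1). It holds for the stationary branching model of Section 2.1, under moment and non-resonance conditions and a tail condition on the offspring. The delay may depend on the day of the week. On a bounded class with negative binomial offspring, we also give estimation rates and a nearly matching lower bound for the serial interval distribution (Theorem 2).

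Our approach replaces ordinary moments by moments in which each outbreak is weighted according to its size. Varying the weight acts like varying the reproductive number, and analytic continuation takes it past the epidemic threshold. There a pole appears whose position depends on neither delays nor aggregation. The link between size weighting and tilting of the offspring law is classical (Kennedy, 1975). So are tree expansions of cumulants (Jovanović et al., 2015) and the recovery of a filter's phase from third-order spectra (Lii and Rosenblatt, 1982).

Section 2 defines the model and its weighted moments. Section 3 presents the two theorems, and Section 4 discusses their scope. All proofs are in Appendices A–D.

## 2 Methodology

### 2.1 Model definition

Time is measured in weeks. The time set $\mathbb T$ is known and is either $\mathbb R$ or $m^{-1}\mathbb Z$, with $m=2$ for half-weekly and $m=7$ for daily steps. In the discrete case, $dt$ denotes $1/m$ times counting measure. We put $J=\mathbb Z$ in the continuous case and $J=\mathbb Z/m\mathbb Z$ in the discrete case.

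Imported cases have onset times forming a Poisson process on $\mathbb T$ with intensity $\nu\,dt$, $\nu>0$. Each case causes a number of secondary cases with probability generating function $f$ and mean $R=f'(1)<1$. Each secondary case follows its infector after a serial interval with law $G$ on $\mathbb T\cap(0,\infty)$. All these variables are independent. An *outbreak* is an imported case with all its descendants. Its size $N$ has mean $1/(1-R)$ and generating function $H$, where $H(z)=zf(H(z))$.

A case with onset at time $t$ is assigned to week $k\in\mathbb Z$ with probability $q(t-k)$. The *reporting kernel* $q\ge0$ satisfies
$$\sum_{k\in\mathbb Z}q(t-k)=1\ \text{ for all }t,\qquad q(t)=0\ \text{ for }t\ge1 .$$
The case is then reported with probability $p\in(0,1]$. Given the onset times, all assignments and reporting decisions are independent. We observe the number $Y_k$ of reported cases assigned to week $k$.

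Delays $D\ge 0$ with a common law $F$ on $\mathbb T$ correspond to
$$q(t)=\Pr(0\le t+D<1).\tag{1}$$
A general $q$ lets the delay depend on the time of the week at onset.

The parameter is $\theta=(\nu,p,f,G,q)$. We write
$$g(\xi)=\int e^{i\xi s}\,G(ds),\qquad \hat q(\xi)=\int e^{-i\xi t}q(t)\,dt,$$
and make three assumptions.

**(A1)** The radius of convergence $h_{\max}$ of $f$ lies in $(1,\infty]$, and $f(h)/h\to\infty$ as $h\uparrow h_{\max}$.

**(A2)** $G$ has a finite mean, and $\inf_{j\in J\setminus\{0\}}|1-g(2\pi j)|>0$.

**(A3)** $\int|t|\,q(t)\,dt<\infty$, and $q$ has bounded variation.

Assumption (A1) holds for Poisson offspring and for the negative binomial offspring used to describe superspreading (Lloyd-Smith et al., 2005). It also holds for every bounded offspring distribution that allows two or more secondary cases.

In continuous time, the second part of (A2) holds whenever $G$ has a non-zero absolutely continuous component. In discrete time, it says that $m$ and the possible serial intervals, counted in steps, have no common divisor above one. Under (1), assumption (A3) only requires a finite mean delay.

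### 2.2 Relation to the endemic-epidemic class

Consider the stationary Poisson EE model with $m$ steps per week and conditional mean
$$\lambda_t=\nu_0+\phi X_{t-1}+\kappa\lambda_{t-1}=\frac{\nu_0}{1-\kappa}+\sum_{d\ge1}\phi\kappa^{d-1}X_{t-d},$$
where $\nu_0,\phi>0$, $\kappa\ge0$ and $\phi+\kappa<1$. This is our latent process with $\nu=m\nu_0/(1-\kappa)$, Poisson offspring of mean $R=\phi/(1-\kappa)$, and geometric $G$. Assumptions (A1) and (A2) hold. In continuous time, Poisson offspring and an absolutely continuous $G$ give the linear Hawkes process (Hawkes and Oakes, 1974).

Overdispersion enters our model through individual offspring numbers. Bracher and Held (2021) instead use a conditional variance that is quadratic in $\lambda_t$, which amounts to noise shared by all cases in a time step. That version is not covered here.

### 2.3 Outbreak patterns

The *pattern* of an outbreak with at least one report is the sequence $y=(y_0,y_1,\dots)$ of its weekly numbers of reports, starting from the first non-empty week. Its size is $n(y)=\sum_k y_k$ and its span is $s(y)=\max\{k:y_k>0\}$. Define
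$$M(y)=\nu\int_{[0,1)}\Pr(\text{an outbreak imported at time }t\text{ has pattern }y)\,dt .$$
Outbreaks overlap in the data, but their patterns can still be recovered in distribution.

**Lemma 1.** *The law of $\{Y_k\}$ and the measure $M$ determine each other.*

### 2.4 Size-weighted moments

Let $w_1,\dots,w_n$ list the report weeks of a pattern, with multiplicity. For $d\in\{2,3\}$, $\zeta\in[0,1)$ and real frequencies with $\omega_1+\dots+\omega_d=0$, set
$$S_d(\zeta;\omega_1,\dots,\omega_d)=\int\zeta^{\,n-d}\sum_{i_1,\dots,i_d\text{ distinct}}e^{i(\omega_1w_{i_1}+\dots+\omega_dw_{i_d})}\,dM .$$
Patterns with $n<d$ contribute zero. To express $S_d$ through $\theta$, put
$$z=1-p+p\zeta,\qquad h=H(z),\qquad r=\frac{hf'(h)}{f(h)} .$$
With $f$ and its derivatives evaluated at $h$, define
$$a(\xi)=\frac{g(\xi)}{1-rg(\xi)},\qquad A(\xi)=f'+hf''a(\xi),$$
$$P(\xi,\eta)=f'\{a(\xi)+a(\eta)\}+hf''a(\xi)a(\eta).$$

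**Lemma 2.** *Under (A3), with $\xi_l=\omega_l+2\pi j_l$,*
$$S_d=\frac{\nu p^df}{1-r}\sum_{\substack{j_1,\dots,j_d\in J\\ j_1+\dots+j_d=0}}\hat q(\xi_1)\cdots\hat q(\xi_d)\,b_d(\xi_1,\dots,\xi_d),\tag{2}$$
*where $b_2=P$ and*
$$b_3=\sum_{\rm cyc}\big\{A(\xi_1)a(-\xi_1)P(\xi_2,\xi_3)+ff''a(\xi_2)a(\xi_3)\big\}+hff'''a(\xi_1)a(\xi_2)a(\xi_3).\tag{3}$$
*The sum in (3) runs over the three cyclic permutations of the indices. The products of $\hat q$ in (2) are absolutely summable.*

The terms with some $j_l\neq0$ are the aliases caused by aggregation. The quantity $r$ is the mean of the tilted offspring law with generating function $x\mapsto f(hx)/f(h)$. It replaces $R$ in the usual spectral formulas, and it varies with $\zeta$.

## 3 Inference

### 3.1 Identifiability without external information

Translating $q$ by an element of $\mathbb T$ has the same effect as translating all onset times. By stationarity, this leaves the law of the counts unchanged. It is the only ambiguity.

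**Theorem 1.** *Let $\theta$ and $\tilde\theta$ be parameters of the model in Section 2.1, on the same time set, both satisfying (A1)–(A3). They give the same law of $\{Y_k\}$ if and only if*
$$\tilde\nu=\nu,\qquad\tilde p=p,\qquad\tilde f=f,\qquad\tilde G=G,$$
*and $\tilde q=q(\cdot-t_0)$ almost everywhere for some $t_0\in\mathbb T$. Under (1), the delay law $F$ is thus determined up to a shift.*

In particular, $\nu_0,\phi,\kappa$ and $p$ are identified in the Poisson EE model, for any level of aggregation and any unknown delay law with finite mean. More generally, the whole of $G$ is identified even if serial intervals last hours and delays last months.

The proof in Appendix B continues $S_2$ analytically to a neighbourhood of $r=1$. All aliases are regular there, while the unaliased term has a pole at $r=1/g(\omega)$. Delays change its residue but not its position. The position yields the solution $\gamma$ of the Euler–Lotka equation
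$$r\int e^{-\gamma s}\,G(ds)=1,\tag{4}$$
which is the growth rate of a supercritical epidemic with the tilted offspring law. If two reporting probabilities were compatible with the data, this growth rate would diverge in one model while staying finite in the other. Once the transmission parameters are known, a residue of $S_3$ gives $q$.

### 3.2 Limits of identifiability

Some branching is necessary. Suppose that each case infects at most one other, so that (A1) fails. The reported cases of an outbreak then form a chain, with continuation probability $Rp/\{1-R(1-p)\}$ and independent intervals. This is a fully reported model of the same type, as observed for integer-valued autoregressions by Bracher (2019).

The independence assumptions cannot simply be dropped either. Let cases infect at rate $\beta$, be removed at rate $\alpha>\beta$, and be reported at removal with probability $p$. The log generating functional of the report times, evaluated at $1-\chi$, is $-(\nu/\beta)\int v\,dt$, where
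$$-v'=(\beta-\alpha)v-v^2+\alpha\beta p\,\chi .$$
Only $\nu/\beta$, $\beta-\alpha$ and $\alpha\beta p$ enter. This ambiguity is familiar in phylodynamics (Stadler et al., 2013). Here the infectious period links a case's offspring number, serial intervals and delay.

### 3.3 Estimation from a single series

Take $\mathbb T=\mathbb R$ and fix $B\ge2$. Let $\Theta_B$ consist of the parameters for which

- $\nu\in[1/B,B]$ and $p\in[1/B,1]$;
- $f(h)=\{1+\psi R(1-h)\}^{-1/\psi}$ with $R\in[1/B,1-1/B]$ and $\psi\in[0,B]$, where $\psi=0$ means Poisson offspring;
- $G$ is supported in $[0,B]$ and has a density bounded by $B$;
- $q$ has the form (1), with an arbitrary $F$ on $[0,B]$.

Let $\mu$ be the mean of $G$, and let $W_1$ denote the Wasserstein distance of order one.

**Theorem 2.** *There are $c,C>0$, depending only on $B$, such that the following hold for all sufficiently large $T$.*

*(a) There is an estimator based on $Y_1,\dots,Y_T$ with*
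$$\sup_{\Theta_B}\mathbb E\big(|\hat\nu-\nu|+|\hat p-p|+|\hat R-R|+|\hat\psi-\psi|+|\hat\mu-\mu|\big)\le CT^{-c},$$
$$\sup_{\Theta_B}\mathbb E\,W_1(\hat G,G)\le C\,\frac{\log\log T}{\log T}.$$

*(b) Every estimator of $G$, even one that is given $\nu,p,R,\psi$ and $F$, satisfies*
$$\sup_{\Theta_B}\mathbb E\,W_1(\hat G,G)\ge\frac{c}{\log T\,\log\log T}.$$

The estimator in (a) matches the empirical distribution of blocks of consecutive counts, with block length of order $\log T$. The two parts are proved in Appendices C and D.

## 4 Discussion

Under (A1)–(A3), underreporting, delays and aggregation together hide nothing about our branching model except the origin of time. Models that agree in their first two moments are distinguished by the full law of the counts.

Theorem 2 shows where outside information is most valuable. On $\Theta_B$, the reproductive number, the reporting probability and the mean serial interval can be learned to accuracy $\varepsilon$ from polynomially many weeks in $1/\varepsilon$. The shape of the serial interval distribution can require almost exponentially many, so long series are a poor substitute for contact tracing.

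The exponent in Theorem 2(a) is not optimised and may be very small, and the estimator is a theoretical construction. Our results therefore do not contradict the practical advice of Bracher and Held (2021) to fix $p$ when only a few years of data are available. The best exponent and the exact $\log\log T$ factor remain open. So do extensions to seasonal transmission, heavy-tailed offspring and shared environmental noise.

## Appendix A: Proofs of the lemmas

**Proof of Lemma 1.** Label each outbreak that has a report by its first report week and its pattern. By the marking and mapping theorems, these labels form a Poisson process whose intensity is counting measure on $\mathbb Z$ times $M$. Hence $M$ determines the law of $\{Y_k\}$.

Conversely, consider
$$\Psi_K(\zeta_0,\dots,\zeta_K)=\log\mathbb E\Big[\prod_{k=0}^K\zeta_k^{Y_k};\ Y_{-K}=\dots=Y_{-1}=0\Big].$$
For a pattern with $s(y)\le K$, let $M_K(y)$ be the coefficient of $\prod_k\zeta_k^{y_k}$ in $\Psi_K$. Put $M_K(y)=0$ for other patterns. By the exponential formula for Poisson processes, $M_K(y)$ is the expected number of outbreaks with no reports in weeks $-K,\dots,-1$ and reports $y_0,\dots,y_K$ in weeks $0,\dots,K$.

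Differences between $M_K$ and $M$ arise only from outbreaks with a report in week $0$ and another outside $[-K,K]$. Therefore
$$\|M_K-M\|_1\le2\int n\,\mathbf 1\{s>K\}\,dM .\tag{5}$$
This tends to zero, because $\int n\,dM=\nu p/(1-R)<\infty$. ∎

**Proof of Lemma 2.** Put $\varphi_l(t)=\sum_kq(t-k)e^{i\omega_lk}$. Let $t_1,\dots,t_N$ be the onset times in an outbreak imported at time $0$. Averaging over assignments and reporting decisions gives
$$S_d=\nu p^d\,\mathbb E\Big[z^{N-d}\sum_{i_1,\dots,i_d\text{ distinct}}\int_{[0,1)}\prod_{l=1}^d\varphi_l(t+t_{i_l})\,dt\Big].$$

The function $e^{-i\omega_lt}\varphi_l(t)$ has period one, is bounded by one, and has Fourier coefficients $\hat q(\omega_l+2\pi j)$. Parseval's identity, used twice if $d=3$, shows that the inner integral equals
$$\sum_{j_1+\dots+j_d=0}\ \prod_{l=1}^d\hat q(\xi_l)e^{i\xi_lt_{i_l}} .$$
In discrete time this sum is finite. In continuous time it converges absolutely, since bounded variation gives $|\hat q(\xi)|\le C/(1+|\xi|)$.

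It remains to compute the expectation for pure exponentials. For small $\epsilon_l$, let
$$x(t)=z+\sum_l\epsilon_le^{i\xi_lt},\qquad u(t)=\mathbb E\prod_{k=1}^Nx(t+t_k).$$
The branching property gives
$$u(t)=x(t)\,f\Big(\int u(t+s)\,G(ds)\Big).$$
For $I\subseteq\{1,\dots,d\}$, put $\xi_I=\sum_{l\in I}\xi_l$. The coefficient of $\prod_{l\in I}\epsilon_l$ in $u(t)$ has the form $u_Ie^{i\xi_It}$, and the expectation we need is $u_{\{1,\dots,d\}}$. Write $v_I=g(\xi_I)u_I$. Since $zf=h$ and $zf'=r$, comparing coefficients yields
$$\begin{aligned}
u_1&=f+rv_1,\\
u_{12}&=f'(v_1+v_2)+zf''v_1v_2+rv_{12},\\
u_{123}&=\sum_{\rm cyc}\{(f'+zf''v_1)v_{23}+f''v_2v_3\}+zf'''v_1v_2v_3+rv_{123}.
\end{aligned}$$
Thus $v_1=fa(\xi_1)$ and $v_{12}=fa(\xi_1+\xi_2)P(\xi_1,\xi_2)$. For the full index set we have $g(\xi_I)=1$, so $v_I=u_I$. Substitution gives $u_{\{1,\dots,d\}}=fb_d/(1-r)$. ∎

## Appendix B: Proof of Theorem 1

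Sufficiency was noted before the theorem. Suppose that $\theta$ and $\tilde\theta$ give the same law. By Lemma 1 they share $M$, and hence $S_2$ and $S_3$.

We use the following consequence of Schwarz reflection, which we call *boundary uniqueness*. A function that is analytic in an upper half-disc or the upper half-plane, and extends continuously by zero to a real boundary interval, vanishes identically.

**Step 1: a common coordinate.** For $\zeta\in[0,1)$, the quantity
$$\ell=\int(\zeta^n-1)\,dM=\nu(h-1)$$
is the same in both models. We use $\ell$ as the independent variable. In the first model,
$$h=1+\frac\ell\nu,\qquad\zeta(\ell)=1-\frac1p+\frac{h}{pf(h)} .\tag{6}$$
This defines a real-analytic function on $(-\nu,\ell_{\max})$, where $\ell_{\max}=\nu(h_{\max}-1)$. Since $f(0)>0$ and (A1) holds,
$$\zeta(\ell)>1-1/p\ \text{ on this interval},\qquad\zeta(\ell)\to1-1/p\ \text{ at both ends}.\tag{7}$$
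The functions $\zeta$ and $\tilde\zeta$ agree for small negative $\ell$, and therefore on the intersection of their intervals.

By (A1) the offspring law is non-degenerate. Hence $dr/dh>0$, because $h\,dr/dh$ is the variance of the tilted law. Also $d\zeta/d\ell=(1-r)/(\nu pf)$, and $r=R<1$ at $\ell=0$. By (7), $\zeta$ has exactly one critical point $\ell_c$. It is positive, and $r=1$ there. The critical point of the model with the smaller $\ell_{\max}$ lies in both intervals, so $\tilde\ell_c=\ell_c$.

**Step 2: locating a pole.** By (A2) and uniform continuity of $g$, there are $\delta,\omega_0>0$ such that, in both models,
$$|1-g(\omega+2\pi j)|\ge\delta\qquad\text{for }|\omega|\le2\omega_0,\ j\ne0 .$$
For such an argument $\xi$ and $x\in[0,1]$ we have $|1-xg(\xi)|\ge\max\{1-x,\ \delta-(1-x)\}\ge\delta/2$. Consequently,
$$|a(\omega+2\pi j)|\le4/\delta\qquad\text{if }|\omega|\le2\omega_0,\ j\neq0,\ \operatorname{dist}(r,[0,1])<\delta/4 .\tag{8}$$

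Choose an open rectangle $U\subset\mathbb C$ that contains $[0,\ell_c]$ and is symmetric about the real axis. Take it so close to this segment that, in both models and throughout $U$,

- $f(1+\ell/\nu)$ is analytic and non-zero;
- $\operatorname{dist}(r,[0,1])<\delta/4$;
- $\operatorname{Re}(dr/d\ell)>0$.

The last property makes $r$ injective on $U$, and gives $\operatorname{Im}r$ the sign of $\operatorname{Im}\ell$. For all small $\omega$ in the closed upper half-plane, there is thus a unique $L(\omega)\in U$ at which $r=1/g(\omega)$. The function $L$ is continuous, is analytic for $\operatorname{Im}\omega>0$, and satisfies $L(0)=\ell_c$.

Since $G$ has a finite positive mean, we may decrease $\omega_0$ so that $\operatorname{Im}g$ is strictly increasing on $[-2\omega_0,2\omega_0]$. We also arrange that $L$ is defined and $\hat q\neq0$ on this interval. For $\xi$ in this interval,
$$a(\xi)=\frac1{1/g(\xi)-r}$$
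has exactly one pole in $U$. It is simple and lies at $L(\xi)$, and different $\xi$ give different poles.

At the point $\ell=L(\omega)$, both $|a(0)|$ and $|a(-\omega)|$ tend to infinity as $\omega\downarrow0$. Meanwhile $f'$ stays bounded and $hf''$ has a positive limit. After decreasing $\omega_0$ again, in both models,
$$A(0)\ne0\ \text{ and }\ A(-\omega)\ne0\qquad\text{at }\ell=L(\omega),\quad0<\omega<\omega_0 .\tag{9}$$

Fix such an $\omega$. By (8), formula (2) continues $S_2(\zeta(\ell);\omega,-\omega)$ meromorphically to $U$, with possible poles only at $\ell_c$, $L(\omega)$ and $L(-\omega)$. Of these, only $L(\omega)$ lies in the open lower half-plane. It is a true pole, since the coefficient of $a(\omega)$ in (2) is
$$\frac{\nu p^2f}{1-r}\,|\hat q(\omega)|^2A(-\omega),$$
which is non-zero there by (9).

The continuations for the two models agree for small negative $\ell$, and hence on $U$. So $L(\omega)=\tilde L(\omega)$ for $0<\omega<\omega_0$. Boundary uniqueness gives
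$$L(i\gamma)=\tilde L(i\gamma)\qquad\text{for all small }\gamma>0 .\tag{10}$$

**Step 3: the growth rate.** For $\ell\in(\ell_c,\ell_{\max})$ we have $r>1$. The Laplace transform $g(i\gamma)$ has negative derivative and decreases from one to zero. Equation (4) therefore has a unique solution $\gamma(\ell)>0$, which is real-analytic in $\ell$. By (10), $\gamma(\ell)=\tilde\gamma(\ell)$ just to the right of $\ell_c$. The equality extends to all $\ell\in(\ell_c,\min\{\ell_{\max},\tilde\ell_{\max}\})$.

Suppose that $\tilde\ell_{\max}<\ell_{\max}$, and let $\ell\uparrow\tilde\ell_{\max}$. Then $\gamma(\ell)$ has a finite limit. On the other hand, $\tilde h_{\max}$ is finite and $\log\tilde f$ diverges there by (A1). Its derivative with respect to $\log\tilde h$ is the increasing function $\tilde r$, so $\tilde r\to\infty$. Now (4) forces $\tilde\gamma(\ell)\to\infty$, a contradiction. By symmetry, $\tilde\ell_{\max}=\ell_{\max}$.

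**Step 4: the reporting probability and transmission parameters.** Applying (7) at the common right endpoint, finite or not, gives $\tilde p=p$. If $\nu<\tilde\nu$, then $\tilde\zeta(-\nu)=1-1/p$ at an interior point, contradicting (7). By symmetry, $\tilde\nu=\nu$.

Equation (6) now gives $\tilde f=f$, so $\tilde r=r$. By (10), the Laplace transforms of $G$ and $\tilde G$ agree on an interval. Hence $\tilde G=G$.

**Step 5: the reporting kernel.** Fix $0<\omega<\omega_0$ and let $0<|\eta|<\omega$. By (8), formula (2) continues $S_3(\zeta(\ell);\omega,\eta,-\omega-\eta)$ meromorphically to $U$. The only factor with a pole at $L(\omega)$ is $a(\xi_1)$ with $j_1=0$, and $b_3$ is affine in this factor. By (3), its coefficient is
$$\begin{aligned}
E_j(\eta)={}&A(\xi_2)A(\xi_3)\{a(-\xi_2)+a(-\xi_3)\}+hf''a(-\omega)P(\xi_2,\xi_3)\\
&+ff''\{a(\xi_2)+a(\xi_3)\}+hff'''a(\xi_2)a(\xi_3).
\end{aligned}$$
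Here $\xi_2=\eta+2\pi j$, $\xi_3=-\omega-\eta-2\pi j$, and we evaluate at $\ell=L(\omega)$. By Step 4, $E_j$ is the same in both models. Equality of the residues gives
$$\sum_{j\in J}E_j(\eta)\Delta_j(\eta)=0,\qquad
\Delta_j(\eta)=\hat q(\omega)\hat q(\xi_2)\hat q(\xi_3)-\hat{\tilde q}(\omega)\hat{\tilde q}(\xi_2)\hat{\tilde q}(\xi_3).\tag{11}$$

Let $\eta\to0$. For $j\ne0$, the $E_j(\eta)$ are bounded uniformly in $j$ and $\eta$, by (8). Moreover, $\sum_kq(t-k)=1$ implies $\hat q(2\pi j)=0$ for $j\ne0$, and likewise for $\tilde q$. So $\Delta_j(\eta)\to0$. In continuous time we also have $|\Delta_j|\le C/j^2$. The sum over $j\neq0$ in (11) therefore tends to zero.

In $E_0(\eta)$, every factor stays bounded except $a(-\xi_3)=a(\omega+\eta)$. Since $g$ is Lipschitz, its modulus is at least $c/|\eta|$. Its coefficient tends to $A(0)A(-\omega)$, which is non-zero by (9). Thus $|E_0(\eta)|\ge c'/|\eta|$ for small $\eta$, and (11) gives $\Delta_0(\eta)=o(|\eta|)$.

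By (A3), $\Delta_0$ is continuously differentiable, so $\Delta_0(0)=\Delta_0'(0)=0$. The two products defining $\Delta_0$ thus have the same logarithmic derivative at $\eta=0$. This means that
$$\hat q'(0)-\frac{\hat q'(-\omega)}{\hat q(-\omega)}$$
is the same in both models for $0<\omega<\omega_0$. Both transforms equal one at zero, where their derivatives are purely imaginary. Integrating gives $\hat{\tilde q}(\xi)=e^{-i\xi t_0}\hat q(\xi)$ on $(-\omega_0,0)$, for some real $t_0$.

Both kernels vanish on $[1,\infty)$, so their transforms extend analytically to the upper half-plane. By boundary uniqueness the identity holds for all real $\xi$. Hence $\tilde q(t)\,dt$ is the translate of $q(t)\,dt$ by $t_0$, which forces $t_0\in\mathbb T$.

Under (1) we have $\hat q(\xi)=\mathbb E(e^{i\xi D})\int_{[0,1)}e^{-i\xi t}dt$. The second factor has isolated zeros, which gives the statement about $F$. ∎

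## Appendix C: Proof of Theorem 2(a)

From now on, constants depend only on $B$ and may change from line to line. Uniformly on $\Theta_B$, there is an $h>1$ with $z=h/f(h)\ge1+c$. Iterating the branching equation gives $\mathbb Ez^N\le h$. Hence
$$\Pr(N>x)\le Ce^{-cx},\qquad n\le N,\qquad s\le BN+1.\tag{12}$$

### C.1 Estimating the pattern measure

Let $Q_\theta$ be the probability mass function of a block $Z_t=(Y_{t-K},\dots,Y_{t+K})$, where $1\le K\le T/4$. Let $\hat Q$ be the empirical distribution of the $T-2K$ observed blocks.

Consider two disjoint blocks $Z_t$ and $Z_{t'}$. Resample the outbreaks that have reports in both. This produces a copy $Z^*$ of $Z_{t'}$ that is independent of $Z_t$. By (12), it differs from $Z_{t'}$ with probability at most $Ce^{-c(|t-t'|-2K)}$. Since
$$\sum_x\operatorname{Cov}(\mathbf 1\{Z_t=x\},\mathbf 1\{Z_{t'}=x\})=\Pr(Z_t=Z_{t'})-\Pr(Z_t=Z^*),$$
and overlapping blocks contribute at most one each, we obtain $\mathbb E\|\hat Q-Q_\theta\|_2^2\le CK/T$.

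Fix a sequence in $\Theta_B$ whose block laws are $\ell^2$-dense among those of $\Theta_B$. Let $\hat\theta$ be its first member whose block law is within $1/T$ of the smallest possible distance to $\hat Q$. Then
$$\mathbb E\|Q_{\hat\theta}-Q_\theta\|_2\le C\sqrt{K/T}.$$

Now let $\theta,\tilde\theta\in\Theta_B$ have block laws at $\ell^2$-distance $\epsilon$. On the polydisc $|\zeta_k|\le1/2$, the Cauchy–Schwarz inequality gives $|e^{\Psi_K}-e^{\tilde\Psi_K}|\le e^{CK}\epsilon$. The exponential formula gives $|\Psi_K|,|\tilde\Psi_K|\le CK$. So $|e^{\Psi_K-\tilde\Psi_K}-1|\le e^{CK}\epsilon$.

If this bound is at most $1/2$, then $|\Psi_K-\tilde\Psi_K|\le2e^{CK}\epsilon$, because the difference is continuous and is real at the origin. Apply Cauchy's estimates to the at most $2^{2K+1}$ patterns with $n\le K$ and $s\le K$. Together with (5) and (12), this yields
$$\|M-\tilde M\|_1\le e^{CK}\epsilon+Ce^{-cK}.$$
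In the remaining case this inequality is trivial after enlarging $C$. Taking $K$ to be a sufficiently small multiple of $\log T$ gives
$$\sup_{\Theta_B}\mathbb E\|M_{\hat\theta}-M_\theta\|_1\le CT^{-c}.\tag{13}$$

### C.2 From patterns to parameters

Let $\theta,\tilde\theta\in\Theta_B$ and $\varepsilon=\|M-\tilde M\|_1$. Write $x\approx x'$ if $|x-x'|\le C\varepsilon^c$, with $0<c\le1$.

We use the two-constants theorem (Ransford, 1995) in the following form. Let a function be analytic and bounded by $C$ on a fixed domain. Suppose that it is $\approx0$ on a real segment of length at least $c$, lying in a fixed compact subset. Then it is $\approx0$ on every fixed compact subset.

**The reporting probability.** Assume $p\le\tilde p$ and put $\rho=p/\tilde p$. Call two cases *distant* if their assigned weeks differ by more than $2B+1$. For an outbreak imported at a uniform time in $[0,1)$, let
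$$\Gamma(z)=\nu\,\mathbb E\big[z^{N-2}\cdot\#\{\text{distant pairs}\}\big].$$
An outbreak of size two has no distant pair, so $\Gamma(0)=\tilde\Gamma(0)=0$. Thinning gives
$$\int\zeta^{n-2}\,\#\{\text{distant pairs of reports}\}\,dM=p^2\,\Gamma(1-p+p\zeta).$$
The function $x\mapsto p^2\Gamma(1-\rho+\rho x)-\tilde p^2\tilde\Gamma(x)$ is bounded on the unit disc, by (12). It is $O(\varepsilon)$ on $[1-\tilde p,1-\tilde p/2]$, which corresponds to $\zeta\in[0,1/2]$. Evaluating it at $x=0$ gives $\Gamma(1-\rho)\approx0$.

Each case has, with probability at least $c$, a secondary case at least $1/(2B)$ weeks later. A chain of $\lceil2B(3B+3)\rceil$ such steps produces a distant pair. By (12), there is then a constant $N_0$ such that, with probability at least $c$, an outbreak has a distant pair and size at most $N_0$. So $\Gamma(1-\rho)\ge c(1-\rho)^{N_0}$, and therefore $p\approx\tilde p$.

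**The other scalar parameters.** Apply the same continuation to $\int(1-\zeta^n)\,dM=\nu\{1-H(z)\}$. It gives $\nu\{1-H(1-\rho)\}\approx\tilde\nu$. Since $H(z)\le z$, we get $\nu\approx\tilde\nu$.

By (12) and Cauchy–Schwarz, the moments
$$\int n\,dM=\frac{\nu p}{1-R},\qquad\int n(n-1)\,dM=\nu p^2\Big\{\frac{R+\psi R^2}{(1-R)^3}+\frac R{(1-R)^2}\Big\}$$
differ between the models by $O(\sqrt\varepsilon)$. Hence $R\approx\tilde R$ and $\psi\approx\tilde\psi$.

The offspring law is Lipschitz in $(R,\psi)$ in total variation. Coupling outbreaks case by case shows that $M$ is Lipschitz in $(\nu,p,R,\psi)$. At the cost of replacing $\varepsilon$ by $C\varepsilon^c$, we may therefore assume that the models share these four parameters.

**The serial interval.** For negative binomial offspring, $hf''=(1+\psi)rf'$. Formula (2) becomes $S_2=\nu p^2ff'V/(1-r)$, where
$$V(r)=\sum_{\xi\in\omega+2\pi\mathbb Z}|\hat q(\xi)|^2\{a(\xi)+a(-\xi)+(1+\psi)r\,a(\xi)a(-\xi)\}.$$
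The weights $|\hat q(\xi)|^2$ sum to at most one, by Parseval's identity. As $\zeta$ runs through $[0,1/2]$, $r$ covers a subinterval of $[0,1]$ of length at least $c$. On this interval $V\approx\tilde V$.

The bounds on the support and density of $G$ give a constant $\delta>0$ with
$$1-\operatorname{Re}g(\xi)=\int(1-\cos\xi s)\,G(ds)\ge\delta\qquad\text{for }|\xi|\ge1 .$$
So (8) holds uniformly on $\Theta_B$. Put $\Pi(r)=\{1-rg(\omega)\}\{1-rg(-\omega)\}$. For $|\omega|\le1$, the function $(V-\tilde V)\Pi\tilde\Pi$ is analytic and uniformly bounded on $\{\operatorname{dist}(r,[0,1])<\delta/4\}$. It is therefore $\approx0$ on $|r-1|\le\delta/8$.

For a small constant $\omega_0$ and $\omega\in[\omega_0/2,\omega_0]$, evaluate this function at $r=1/g(\omega)$. There $\Pi=0$, while
$$V\Pi=|\hat q(\omega)|^2\{g(\omega)+\psi g(-\omega)\}$$
has modulus at least $c$. Thus $\tilde\Pi(1/g(\omega))\approx0$, that is,
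$$\{g(\omega)-\tilde g(\omega)\}\{g(\omega)-\tilde g(-\omega)\}\approx0 .$$
The second factor has imaginary part at least $c$. Hence $g\approx\tilde g$ on $[\omega_0/2,\omega_0]$.

Both functions are entire and are bounded by $e^{2B}$ on the disc of radius two. So $g\approx\tilde g$ on the unit disc. By Cauchy's estimates, the $k$th moments of $G$ and $\tilde G$ differ by at most $Ck!\,\varepsilon^c$. In particular, $\mu\approx\tilde\mu$.

We pass from moments to $W_1$ in the standard way (see Kong and Valiant, 2017). By Jackson's theorem, a 1-Lipschitz function on $[0,B]$ that vanishes at zero is within $C/k$ of a polynomial of degree $k$. This polynomial is bounded by $C$ on $[0,B]$, so its coefficients have absolute sum at most $C^k$ (DeVore and Lorentz, 1993). Therefore
$$W_1(G,\tilde G)\le C/k+C^kk!\,\varepsilon^c .$$

Finally, take $\tilde\theta=\hat\theta$ and use (13) with Jensen's inequality. This gives the first bound of Theorem 2(a). Choosing $k$ to be a small multiple of $\log T/\log\log T$ gives the second. ∎

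## Appendix D: Proof of Theorem 2(b)

Fix any admissible $\nu,p,R,\psi$. Let $k=\lceil C_0\log T\rceil$, with $C_0$ chosen below, and put $\Lambda=\sum_{l=1}^{k+1}1/l$.

**The delay.** Take
$$D=\sum_{l=1}^{k+1}\frac{U_l}{l\Lambda}\in[0,1],$$
with independent $U_l$ uniform on $[0,1]$. Let $\mathbf q(t)=(q(t-j))_{j\in\mathbb Z}$ be the law of the week assigned to an onset at time $t$. Differentiating an average over an interval of length $1/(l\Lambda)$ gives a difference quotient of norm at most $2l\Lambda$. Hence $\mathbf q$ is $k$ times continuously differentiable, with
$$\|\mathbf q^{(l)}(t)\|_1\le(2\Lambda)^l\,l!\qquad(0\le l\le k).$$

Fix an import time and a transmission tree with at most $k$ cases. Given the serial intervals, the assigned weeks have law $\bigotimes_i\mathbf q(t_i)$. Changing one serial interval shifts at most $k$ of the onset times $t_i$. By Leibniz' rule, the $k$th derivative of this law with respect to that interval has $\ell^1$-norm at most
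$$\binom{2k-1}{k}(2\Lambda)^kk!\le(8\Lambda)^kk!\,.\tag{14}$$

**Two serial interval distributions.** Divide $[0,1]$ into $b=\lceil32\Lambda\rceil$ equal cells. On each cell, let $\sigma$ be the sign of the Chebyshev polynomial of the second kind of degree $k$, rescaled to that cell. This function has $k$ sign changes in the cell and is orthogonal there to all polynomials of degree less than $k$ (DeVore and Lorentz, 1993). Let $G_\pm$ have densities $1\pm\sigma$ on $[0,1]$. Both resulting parameters lie in $\Theta_B$.

The primitive of $\sigma$ consists of at most $b(k+1)$ linear pieces with slopes $\pm1$. A piece of length $x$ contributes at least $x^2/4$ to the integral of its absolute value. By Cauchy–Schwarz,
$$W_1(G_+,G_-)=2\int_0^1\Big|\int_0^t\sigma\Big|\,dt\ge\frac1{2b(k+1)}\ge\frac c{\log T\,\log\log T}.\tag{15}$$

**The laws of the data.** In a tree with at most $k$ cases, replace $G_+$ by $G_-$ on one edge at a time. On each cell, the Taylor polynomial of degree $k-1$ integrates to zero against $\sigma$. By (14), the remainder has norm at most $(8\Lambda/b)^k\le4^{-k}$. So each replacement changes the law of the assigned weeks by at most $2\cdot4^{-k}$ in $\ell^1$. Using (12) for larger trees,
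$$\|M_+-M_-\|_1\le2\nu\{k4^{-k}+\Pr(N>k)\}\le Ce^{-ck}.$$

An outbreak with pattern $y$ can affect $Y_1,\dots,Y_T$ from at most $T+s(y)$ starting weeks. Couple the two Poisson processes of outbreaks through their common intensity. By (12) and Cauchy–Schwarz, the total variation distance between the two laws of the data is at most
$$\int(T+s)\,d|M_+-M_-|\le CTe^{-ck/2}.$$
This is below $1/2$ if $C_0$ is large enough. By Le Cam's two-point inequality, every estimator has risk at least $W_1(G_+,G_-)/4$ at one of the two parameters. They differ only in $G$, so (15) completes the proof. ∎

## References

Azmon, A., Faes, C., and Hens, N. (2014). On the estimation of the reproduction number based on misreported epidemic data. *Statistics in Medicine* 33, 1176–1192.

Bonnet, A., Cheysson, F., Martinez Herrera, M., and Sangnier, M. (2024). Spectral analysis for the inference of noisy Hawkes processes. arXiv:2405.12581.

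Bracher, J. (2019). Comment on "Under-reported data analysis with INAR-hidden Markov chains". *Statistics in Medicine* 38, 893–898.

Bracher, J. and Held, L. (2021). A marginal moment matching approach for fitting endemic-epidemic models to underreported disease surveillance counts. *Biometrics* 77, 1202–1214. arXiv:2003.05885.

Chen, F., Kwan, J., and Stindl, T. (2024). Estimating the Hawkes process from a discretely observed sample path. arXiv:2401.11075.

Cheysson, F. and Lang, G. (2022). Spectral estimation of Hawkes processes from count data. *Annals of Statistics* 50, 1722–1746.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Gostic, K. M., et al. (2020). Practical considerations for measuring the effective reproductive number, $R_t$. *PLoS Computational Biology* 16, e1008409.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *Journal of Applied Probability* 11, 493–503.

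Held, L., Höhle, M., and Hofmann, M. (2005). A statistical framework for the analysis of multivariate infectious disease surveillance counts. *Statistical Modelling* 5, 187–199.

Höhle, M. and an der Heiden, M. (2014). Bayesian nowcasting during the STEC O104:H4 outbreak in Germany, 2011. *Biometrics* 70, 993–1002.

Jovanović, S., Hertz, J., and Rotter, S. (2015). Cumulants of Hawkes point processes. *Physical Review E* 91, 042802.

Kennedy, D. P. (1975). The Galton–Watson process conditioned on the total progeny. *Journal of Applied Probability* 12, 800–806.

Kirchner, M. (2017). An estimation procedure for the Hawkes process. *Quantitative Finance* 17, 571–595.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics* 45, 2218–2247.

Lii, K. S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes. *Annals of Statistics* 10, 1195–1208.

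Lloyd-Smith, J. O., Schreiber, S. J., Kopp, P. E., and Getz, W. M. (2005). Superspreading and the effect of individual variation on disease emergence. *Nature* 438, 355–359.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Slater, J. J. and Bebeziqi, S. G. (2025). Modelling under-reported data: pitfalls of naïve approaches and a new statistical framework for epidemic curve reconstruction. arXiv:2509.10668.

Stadler, T., Kühnert, D., Bonhoeffer, S., and Drummond, A. J. (2013). Birth–death skyline plot reveals temporal changes of epidemic spread in HIV and hepatitis C virus (HCV). *Proceedings of the National Academy of Sciences* 110, 228–233.

Trouleau, W., Etesami, J., Grossglauser, M., Kiyavash, N., and Thiran, P. (2021). Cumulants of Hawkes processes are robust to observation noise. *Proceedings of the 38th International Conference on Machine Learning*.

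Wilting, J. and Priesemann, V. (2018). Inferring collective dynamical states from widely unobserved systems. *Nature Communications* 9, 2325.
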